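# Invariant Risk Minimization Games Without an Equilibrium

Claude

*Autonomous unpublished manuscript*

## Abstract

In the ensemble game of Ahuja, Shanmugam, Varshney and Dhurandhar [1], each environment trains its own network and all environments predict with the average. The Nash equilibria are the invariant predictors. We ask what training computes when the representation admits no invariant predictor. We answer this for gradient flow on linear networks, with square or cross-entropy loss and a common feature distribution. The ensemble always converges, even when the individual networks diverge, and depth determines the kind of limit. One layer gives empirical risk minimization. Two layers give the predictor that minimizes the largest gradient norm across environments. For whitened least squares, this is the minimax regret predictor and the best approximate equilibrium of the game. With more layers, the generic limit is determined by at most four environments at depth three, and at most three at any greater depth. These bounds are sharp and do not depend on the dimension or the number of environments.

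## 1 Introduction

Suppose several hospitals share a diagnostic score, and one input is a scanner artifact whose relation to the diagnosis varies by site. Each hospital trains a network on its own patients, and the shared score is the average of these networks. A hospital that wants more weight on the artifact raises its own coefficient, and one that wants less lowers its own. No average satisfies both, so neither has a reason to stop.

This is the ensemble game of [1], which was introduced to solve invariant risk minimization (IRM) [2]. Its equilibria correspond to classifiers that are optimal in every environment at once. When the representation retains a spurious feature, there is typically no such classifier. This already happens for Colored MNIST with the identity representation. The training algorithm can still be run, but the equivalence between equilibria and invariant predictors says nothing about its output.

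We ask which compromise training reaches in this situation. A linear classifier can be written as a product of $L$ matrices without changing the available predictors or the payoffs. We show that the compromise nevertheless depends on $L$.

| Depth | Limit of the ensemble |
|---|---|
| $L=1$ | empirical risk minimization (ERM) on the pooled data |
| $L=2$ | the minimizer of $\max_e\lVert\nabla R^e\rVert$ |
| $L=3$ | generically, a compromise among at most four environments |
| $L\ge4$ | generically, a compromise among at most three environments |

At depth two, selfish training thus solves a robust optimization problem that no player was given. At greater depth, the environments act like point charges, and an argument of Earnshaw type limits how many can remain in a stable balance.

Our results concern continuous time and linear networks on an arbitrary fixed representation. Under covariate shift we give necessary conditions on the limit, but we do not prove convergence.

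## 2 Related Work

### 2.1 Ensemble Games and Robust Prediction

The closest work is on linear regression games [3]. It observes that no equilibrium exists when two least squares solutions differ, and restores one by confining each player to an $\ell_\infty$ ball. It then characterizes that equilibrium under a condition on feature correlations and gives convergent learning rules. Wu et al. [4] study players who pull a weighted sum toward their own targets from a compact action set. They show that all but at most one play on the boundary. For whitened least squares, the potential we use is theirs. Gupta et al. [5] modify the training of [1] with simultaneous updates and averaging over past play. We leave the game unconstrained and determine the limit of the ensemble as the players diverge.

Minimax regret has been proposed as an explicit learning objective [6, 7]. Here it arises implicitly. Xu, Gu and Fang [8] find a different implicit effect of heterogeneous environments, caused by large steps on one shared model.

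### 2.2 Implicit Bias of Depth

We use three known features of linear networks: the conservation law between layers [9, 10], the resulting rank-one alignment [11], and the exponent $2/L$ in the induced penalty [12]. Our use of a normalized potential and a Łojasiewicz inequality follows work on margin maximization [13, 14].

Kumar and Haupt [15] prove directional convergence, with finite-time blow-up, for homogeneous networks that maximize correlation with a fixed vector. In the game, that vector depends on the ensemble, which is the remainder left after diverging networks cancel. Their limiting directions alone do not determine this remainder, so it needs a separate argument. Earnshaw's theorem was applied to a different neural network problem in [16].

## 3 Preliminaries

### 3.1 The Ensemble Game

There are $m\ge2$ environments and a fixed representation $Z=\Phi(X)\in\mathbb R^d$. Environment $e$ chooses $w_e\in\mathbb R^d$ and incurs the risk $R^e(\bar w)$ of the ensemble $\bar w=\frac1m\sum_e w_e$. We write $|\cdot|$ for the Euclidean or Frobenius norm.

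One player can move $\bar w$ anywhere, which is the argument behind Theorem 1 of [1]. The largest gain from a unilateral deviation is therefore
$$\mathsf{gap}(\bar w)=\max_e\big[R^e(\bar w)-\inf R^e\big].$$
It vanishes exactly at the Nash equilibria.

### 3.2 Training

Player $e$ has weights $\theta_e=(W_1,\dots,W_L)$, where $W_j\in\mathbb R^{d_{j-1}\times d_j}$, $d_0=d$ and $d_L=1$. It plays $w_e=F(\theta_e)=W_1\cdots W_L$. With full batches and vanishing steps, Algorithm 1 of [1] becomes, after a rescaling of time,
$$\frac{d\theta_e}{dt}=DF(\theta_e)^\top v_e,\qquad v_e=-\nabla R^e(\bar w).\tag{1}$$
Let $\theta=(\theta_e)_e$, and let $[0,T)$ be the maximal interval of existence. Limits are taken as $t\to T$.

**Assumption 1.** The risks have minimizers $w_e^{\rm opt}$, these are pairwise distinct, and one of the following holds.

- The loss is $\frac12(Y-\langle w,Z\rangle)^2$, and $\mathbb E^e[ZZ^\top]=\Sigma\succ0$ for all $e$.
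- The loss is cross-entropy with $Y\in\{0,1\}$. The distribution of $Z$ is the same in all environments, is bounded, and has nonsingular second moment.

Under this assumption the game has no equilibrium, and
$$R^e(w)=A(w)-\langle b_e,w\rangle+\text{const},\qquad b_e=\mathbb E^e[YZ].$$
Here $A(w)$ is $\frac12w^\top\Sigma w$ or $\mathbb E\log(1+e^{\langle w,Z\rangle})$. In both cases $A$ is nonnegative and real analytic, with $\nabla^2A\succ0$. Hence $\nabla A$ is a diffeomorphism onto an open convex set [17, Theorem 26.5]. This set contains the distinct points $b_e=\nabla A(w_e^{\rm opt})$. We often describe the ensemble by
$$\mu=\nabla A(\bar w),\qquad\text{so that}\qquad v_e=b_e-\mu.$$

For $L=1$, equation (1) moves $\bar w$ by gradient flow on the pooled risk, and $\mu$ tends to the mean of the $b_e$.

## 4 Ensemble Games Without an Equilibrium

### 4.1 Two Layers Find the Most Nearly Invariant Predictor

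**Assumption 2.** At $t=0$, each player's vector $W_2$ lies outside the row space of its matrix $W_1$.

This holds for almost every initialization when the hidden width exceeds $d$. It does not restrict the scale of the initialization.

**Theorem 1.** *Let $L=2$ and let Assumptions 1 and 2 hold. Then $T=\infty$, and $\bar w(t)$ converges to the unique solution of*
$$\rho=\min_{w}\max_e|\nabla R^e(w)|.$$
*Equivalently, $\mu(t)$ converges to the center of the smallest ball containing $b_1,\dots,b_m$. Moreover, $t^{-1}\log|\theta(t)|\to\rho>0$.*

All proofs are in the Appendix.

**Corollary 1.** *If in addition the loss is the square loss with $\Sigma=I$, then $\bar w(t)$ converges to the minimax regret predictor, and $\mathsf{gap}(\bar w(t))\to\min_w\mathsf{gap}(w)$.*

**Significance of Theorem 1 and Corollary 1.**

- The equivalence in [1] identifies the profiles with zero gap. When there are none, two-layer training still approaches the smallest gap that any profile has.
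- The growth rate of the weights measures how far the representation is from admitting an invariant predictor.
- Adding environments inside the enclosing ball does not change the limit, however many are added.

### 4.2 Deeper Networks and Point Charges

For $L\ge3$ and a set $S$ of at least two environments, define
$$\alpha=\frac2{L-2},\qquad U_S(\mu)=\sum_{e\in S}|\mu-b_e|^{-\alpha}.$$
At depth four, this is the Coulomb potential of unit charges at the points $b_e$.

**Theorem 2.** *Let $L\ge3$ and let Assumption 1 hold. For all widths and every initialization, the ensemble converges, and one of the following occurs.*

*(i) The weights converge, and $\bar w$ tends to $0$ or to some $w_e^{\rm opt}$.*

*(ii) The weights diverge in finite time, and $\theta/|\theta|$ converges. The set of survivors $S=\{e:\lim|\theta_e|/|\theta|>0\}$ has at least two elements, and $\mu^*=\lim\mu$ is a critical point of $U_S$.*

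One formula describes the limits at depths one and two and in case (ii). Each is a critical point of the power mean of order $2/(2-L)$ of the gradient norms. For $L\ge3$, the mean is taken over the survivors only.

### 4.3 How Many Environments Survive?

Call $(S,\mu^*)$ **stable** if the points $(b_e)_{e\in S}$ are affinely independent and $\mu^*$ is a nondegenerate local minimum of $U_S$ restricted to their affine hull.

**Assumption 3.** For every $S$, all critical points of $U_S$ are nondegenerate.

We show in Section 7.4 that this holds for almost every $(b_1,\dots,b_m)$.

**Theorem 3.** *Let $L\ge3$ and let Assumptions 1 and 3 hold.*

*(a) The initializations that lead to case (ii) with a pair that is not stable have Lebesgue measure zero.*

*(b) Every stable pair is reached from a nonempty open set of initializations.*

*(c) Every stable pair satisfies*
$$|S|<3+\frac2{L-2}.$$
*Conversely, if this inequality holds and $(b_e)_{e\in S}$ form a regular simplex, then $S$ and the center of the simplex are a stable pair.*

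**Significance of Theorem 3.**

- At most four environments survive at depth three, and at most three at greater depth. For square loss, almost every run ends at $0$ or at a convex combination of that many environment optima.
- The bounds are attained on open sets of games, for $d\ge3$ and $d\ge2$ respectively, because stability persists under small changes of the $b_e$.
- Any two points form a regular simplex. So for any two environments, an open set of initializations leads to ERM on those two alone.

### 4.4 Covariate Shift and General Losses

The first-order conditions do not require Assumption 1.

**Theorem 4.** *Let the $R^e$ be arbitrary $C^2$ functions. Suppose $\bar w(t)\to w_\infty$, and put $g_e=\nabla R^e(w_\infty)$.*

*(a) If $L=2$ and Assumption 2 holds, then $0$ lies in the convex hull of those $g_e$ that have the largest norm.*

*(b) If $L\ge3$ and $|\theta|\to\infty$, there is a set $S$ with $|S|\ge2$ on which the $g_e$ either all vanish, or are all nonzero and satisfy $\sum_{e\in S}|g_e|^{-\alpha-2}g_e=0$.*

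For $m=2$, both conclusions say $g_1+g_2=0$, which is the first-order condition of pooled ERM. Depth therefore separates these limits only when there are at least three environments. The experiments in [1] use two.

## 5 An Example

Take square loss with $\Sigma=I$, one causal feature and one spurious feature. Let four environments have optima $(1,a_e)$, with $a_e=-1,\ 0.6,\ 0.8,\ 1$. Assumption 3 holds: all critical points lie on the line through the optima, where the Hessian of $U_S$ is positive along the line and negative across it. The theorems give the following limits, each with causal coefficient $1$.

| Depth | Spurious coefficient |
|---|---|
| $1$ | $0.35$ |
| $2$ | $0$ |
| $\ge3$, almost every diverging run | one of $-0.2,\ -0.1,\ 0,\ 0.7,\ 0.8,\ 0.9$, each reached from an open set |

Two layers recover the causal predictor here because the two extreme environments are symmetric about it. If every $a_e$ were positive, the limit would keep a positive spurious coefficient.

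## 6 Conclusion

An ensemble game with no equilibrium can still have a definite outcome, and the parametrization selects it. Two-layer players minimize the worst violation of the first-order invariance condition. Deeper players generically discard all but a few environments. We leave open convergence under covariate shift, nonlinear activations, and whether case (i) of Theorem 2 can have positive measure. A fixed step size eventually becomes large relative to the diverging weights, so the oscillations observed in [1] also lie outside our analysis.

## 7 Appendix

Throughout, $c$ and $C$ are positive constants that may change from line to line. We use two results of Łojasiewicz on a real analytic function $\Lambda$ (see [18]).

- Near any point $p$, we have $|\Lambda-\Lambda(p)|^\vartheta\le C|\nabla\Lambda|$ for some $\vartheta\in[\frac12,1)$.
- A gradient trajectory of $\Lambda$ either converges to a critical point or tends to infinity in norm.

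### 7.1 Polar Coordinates

This subsection holds for arbitrary risks. Put
$$r=|\theta|,\qquad \xi=\theta/r,\qquad f_e=F(\xi_e),\qquad q=\sum_e f_e=mr^{-L}\bar w,$$
$$J_e=DF(\xi_e),\qquad K_e=J_eJ_e^\top,\qquad K=\sum_eK_e,\qquad G=(J_e^\top v_e)_e.$$
Euler's identity gives $J_e\xi_e=Lf_e$. A prime denotes $d/d\tau$, where $d\tau=r^{L-2}dt$. Equation (1) becomes $\theta'=rG$, that is,
$$(\log r)'=\lambda,\qquad \xi'=G-\lambda\xi,\qquad \lambda=\langle G,\xi\rangle=L\sum_e\langle v_e,f_e\rangle.\tag{2}$$
If $\xi_e=(W_1,\dots,W_L)$, the first block of $J_e^\top v$ is $v(W_2\cdots W_L)^\top$. Since $|W_1|\le1$, it follows that
$$K_e\succeq|f_e|^2I.\tag{3}$$

Call weights *balanced* if $W_j^\top W_j=W_{j+1}W_{j+1}^\top$ for every player and every $j<L$. Differentiation shows that (1) conserves the differences between these matrices. So if $r\to\infty$, every limit point of $\xi$ is balanced.

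Working backward from the column $W_L$, a nonzero balanced $\xi_e$ has $W_j=\sigma_en_{j-1}n_j^\top$, with $\sigma_e>0$, unit vectors $n_j$, and $n_L=1$. Writing $u_e=n_0$, we get $f_e=\sigma_e^Lu_e$ and $|\xi_e|^2=L\sigma_e^2$.

Let $\xi$ be balanced and let $S=\{e:\xi_e\ne0\}$. Comparing blocks shows that $G=\lambda\xi$ is equivalent to
$$v_e=\lambda\sigma_e^{2-L}u_e\qquad(e\in S).\tag{4}$$
When $\lambda>0$, each $f_e$ with $e\in S$ is then a positive multiple of $v_e$. If also $L\ge3$, (4) is equivalent to
$$f_e=\lambda^{1+\alpha}|v_e|^{-\alpha-2}v_e\qquad(e\in S).\tag{5}$$

**Lemma 1.** *Let $L=2$ and let Assumption 2 hold. If each $v_e$ converges to some $v_e^*$, then $T=\infty$ and $\liminf t^{-1}\log r\ge\max_e|v_e^*|$.*

*Proof.* The equations $\dot W_1=v_eW_2^\top$ and $\dot W_2=W_1^\top v_e$ are linear with bounded coefficients, so $T=\infty$.

Fix $e$, and choose $x$ with $W_1(0)x=0$ and $\langle W_2(0),x\rangle=1$. Put $z=W_1x$ and $z_0=\langle W_2,x\rangle$. Then $\dot z=z_0v_e$ and $\dot z_0=\langle v_e,z\rangle$. Hence $z_0^2-|z|^2=1$ and $r|x|\ge z_0\ge1$. This settles the case $v_e^*=0$.

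Otherwise, put $a=|v_e^*|$ and $p=\langle v_e^*,z\rangle/(az_0)\in(-1,1)$. Then
$$\dot p=a(1-p^2)+o(1),\qquad \frac d{dt}\log z_0=ap+o(1).$$
For each $\delta>0$, at late times $\dot p$ is bounded below by a positive constant whenever $|p|\le1-\delta$. So $p\to1$ or $p\to-1$. The second limit would force $z_0\to0$. Therefore $p\to1$ and $t^{-1}\log z_0\to a$. ∎

### 7.2 Convergence of the Ensemble

Under Assumption 1, call $(\xi,\mu)$ **stationary** if $\xi$ is a balanced unit vector with $q=0$, $G=\lambda\xi$ and $\lambda>0$.

**Lemma 2.** *Let $L\ge2$ and let Assumption 1 hold. Either $\theta$ converges to a rest point of (1), or $r\to\infty$, $\tau\to\infty$, and $(\xi,\mu)$ converges to a stationary pair $(\xi^*,\mu^*)$ with $\mu^*\in\operatorname{conv}\{b_e\}$. In both cases $\bar w$ converges.*

*Proof.* Equation (1) is gradient ascent on the analytic function
$$P(\theta)=\sum_e\langle b_e,w_e\rangle-mA(\bar w).$$
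We may therefore assume $r\to\infty$. Limit points of $\xi$ are balanced unit vectors, so (3) gives $K\succeq cI$ at late times. Define the smooth function $\hat\mu(\xi)=K^{-1}\sum_eK_eb_e$. Then
$$\bar w'=\frac{r^L}mK(\hat\mu-\mu).\tag{6}$$

**Step 1: $\mu$ and $H=\langle\mu,\bar w\rangle-A(\bar w)$ are bounded.** For cross-entropy, $|\mu|\le\sup|Z|$ and $-H$ is an expected binary entropy. For square loss, (6) shows that $A(\bar w)$ decreases whenever $|\mu|=|\Sigma\bar w|$ is large, so $\bar w$ is bounded. In both cases $G$, $\lambda$ and $\xi'$ are bounded. Since $(\log r)'=\lambda$, we get $\tau\to\infty$.

**Step 2: $r$ grows exponentially in $\tau$.** We claim that $|G|\ge c$ at late times. Otherwise $G\to0$ and $\xi\to\xi^\circ$ along a sequence of times tending to infinity. By (3), $v_e\to0$ for each $e$ with $\xi^\circ_e\neq0$. The $b_e$ are distinct, so there is exactly one such $e$. Then $\bar w\to w_e^{\rm opt}$, and so $q\to0$. This contradicts $q\to F(\xi^\circ_e)\ne0$.

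It follows that
$$P'=r^L|G|^2\ge cr^L|\lambda|\ge\frac cL(r^L)'.$$
Thus $\gamma=P/r^L$ has a positive lower limit. It is bounded above because $A\ge0$. Consequently $P'\ge cP$ at late times, and $r^{-L}\le Ce^{-\kappa\tau}$ for some $\kappa>0$.

From (2) and $|G|^2=|\xi'|^2+\lambda^2$ we obtain
$$\lambda=L\gamma-Lmr^{-L}H,\qquad \gamma'=|\xi'|^2-Lm\lambda r^{-L}H.\tag{7}$$
The last term is integrable. Hence $\gamma\to\gamma^*>0$, $\lambda\to\lambda^*=L\gamma^*$, and $\int^\infty|\xi'|^2d\tau<\infty$.

**Step 3: the networks cancel to leading order.** Let $\xi(\tau_n)\to\xi^\circ$ with $\tau_n\to\infty$. Since $\int_{\tau_n}^{\tau_n+1}|\xi'|^2\to0$, we can shift each $\tau_n$ by at most $1$, without changing the limit, so that $\xi'(\tau_n)\to0$. Pass to a subsequence with $\mu(\tau_n)\to\mu^\circ$. In the limit $G=\lambda^*\xi^\circ$. By (4),
$$F(\xi_e^\circ)=c_e(b_e-\mu^\circ),$$
where the $c_e$ are nonnegative and not all zero.

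Convexity of $A$ gives $\langle\mu-b_e,\bar w-w_e^{\rm opt}\rangle\ge0$. Multiplying by $mr^{-L}$ and passing to the limit gives $\langle\mu^\circ-b_e,q^\circ\rangle\ge0$, where $q^\circ=q(\xi^\circ)$. Therefore
$$|q^\circ|^2=\sum_ec_e\langle b_e-\mu^\circ,q^\circ\rangle\le0.$$
So $q^\circ=0$, the pair $(\xi^\circ,\mu^\circ)$ is stationary, and $\mu^\circ\in\operatorname{conv}\{b_e\}$.

Apply $J_e$ to the blocks of $G=\lambda^*\xi^\circ$ and sum over $e$. This gives $K(\hat\mu-\mu^\circ)=L\lambda^*q^\circ=0$, so $\hat\mu(\xi^\circ)=\mu^\circ$. As $\xi^\circ$ was an arbitrary limit point, $q\to0$ and $\hat\mu(\xi)$ approaches $\operatorname{conv}\{b_e\}$.

**Step 4: $\mu$ tracks $\hat\mu$.** At late times, $\hat w=(\nabla A)^{-1}(\hat\mu)$ is defined and bounded. Consider the Bregman divergence
$$B=A(\bar w)-A(\hat w)-\langle\hat\mu,\bar w-\hat w\rangle\ge0.$$
The derivative $\hat\mu'$ is bounded, and $|\bar w|=o(r^L)$ by Step 3. Hence (6) gives
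$$B'=\langle\mu-\hat\mu,\bar w'\rangle-\langle\hat\mu',\bar w-\hat w\rangle\le r^L\big(-c|\mu-\hat\mu|^2+o(1)\big).$$
Fix $\delta>0$. The map $(\nabla A)^{-1}$ is uniformly continuous near $\operatorname{conv}\{b_e\}$, so $B\ge\delta$ keeps $|\mu-\hat\mu|$ away from zero. Thus, at late times, $B'\le-1$ whenever $B\ge\delta$. It follows that $B\to0$, and by strict convexity $\bar w-\hat w\to0$. In particular $\mu-\hat\mu\to0$, $\bar w$ is bounded, and $q=O(r^{-L})$.

**Step 5: $\xi$ converges.** The function
$$\Lambda(\theta,\mu)=|\theta|^{-L}\sum_e\langle b_e-\mu,F(\theta_e)\rangle$$
is analytic for $\theta\neq0$. At $(\xi,\mu)$, its value is $\lambda/L=\gamma+O(r^{-L})$ and its gradient is $(\xi',-q)$. It equals $\gamma^*$ on the compact limit set of $(\xi,\mu)$. Cover that set by finitely many Łojasiewicz neighborhoods. For some $\vartheta\in[\frac12,1)$ and all late times, we get
$$|\gamma^*-\gamma|^\vartheta\le C\big(|\xi'|+e^{-\kappa\tau/2}\big).$$
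Put $E=\gamma^*-\gamma+C_1e^{-\kappa\tau}$. For large $C_1$, (7) gives $-E'\ge|\xi'|^2+e^{-\kappa\tau}$. So $E$ decreases to $0$, and $E^\vartheta\le C(|\xi'|+e^{-\kappa\tau/2})$. Therefore $-(E^{1-\vartheta})'\ge c|\xi'|$.

The curve $\xi$ thus has finite length and converges. By Step 4, $\mu\to\hat\mu(\xi^*)$, and by Step 3 the limit is stationary. ∎

### 7.3 Proofs of Theorems 1 and 2

*Proof of Theorem 1.* By Lemma 2, $\mu$ converges to some $\mu^*$. The vectors $b_e-\mu^*$ are not all zero, so Lemma 1 gives $T=\infty$ and excludes bounded weights. Since $d\tau=dt$,
$$t^{-1}\log r\to\lambda^*\ge\max_e|b_e-\mu^*|.$$
By (4), $|b_e-\mu^*|=\lambda^*$ for $e\in S$. The equation $q=0$ reads $\sum_{e\in S}\pi_e(b_e-\mu^*)=0$, where $\pi$ is the probability vector proportional to $(\sigma_e^2)_{e\in S}$. For every $\mu$,
$$\max_e|b_e-\mu|^2\ge\sum_{e\in S}\pi_e|b_e-\mu|^2=(\lambda^*)^2+|\mu-\mu^*|^2.$$
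So $\mu^*$ is the unique minimizer of the left side, and $\rho=\lambda^*$. ∎

*Proof of Corollary 1.* When $\Sigma=I$, we have $R^e(w)-\min R^e=\frac12|\nabla R^e(w)|^2$. ∎

*Proof of Theorem 2.* At a rest point, $v_e(W_2\cdots W_L)^\top=0$ for each player, so $v_e=0$ or $w_e=0$. If some $v_e$ vanishes, then $\bar w=w_e^{\rm opt}$. Otherwise $\bar w=0$.

In the other case of Lemma 2, $\int^\infty r^{2-L}d\tau<\infty$, so $T<\infty$. The equation $q=0$ forces $|S|\ge2$. By (5), it also gives
$$\nabla U_S(\mu^*)=\alpha\sum_{e\in S}|v_e|^{-\alpha-2}v_e=0.\qquad∎$$

### 7.4 Proof of Theorem 3

With $u_e=v_e/|v_e|$, we have
$$\nabla^2U_S=\alpha\sum_{e\in S}|v_e|^{-\alpha-2}\big((\alpha+2)u_eu_e^\top-I\big).\tag{8}$$

**Genericity.** The derivative of $\nabla U_S$ with respect to $b_e$ is minus the $e$-th term of (8), which is invertible. By parametric transversality, Assumption 3 holds for almost every $(b_1,\dots,b_m)$. Under that assumption, $U_S$ has finitely many critical points. Indeed, they are isolated, lie in $\operatorname{conv}\{b_e:e\in S\}$, and cannot accumulate at a pole.

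**The second variation.** Put $\psi(f_e)=\frac L2|f_e|^{2/L}$ and $\Psi(f)=\sum_e\psi(f_e)$. By the AM–GM inequality,
$$2\sum_e\psi(F(\theta_e))\le|\theta|^2,\tag{9}$$
with equality for balanced weights. Equation (4) says $v_e=\lambda\nabla\psi(f_e)$.

Every critical point $\mu^*$ of $U_S$ comes from a stationary pair. To see this, define $f^*$ by (5) on $S$ and by zero elsewhere, choose the unique $\lambda^*>0$ with $\Psi(f^*)=\frac12$, and take a balanced factorization $\xi^*$. Conversely, $f^*$ determines $S$, then $\lambda^*=L\sum_e\langle b_e,f_e^*\rangle$, and then $\mu^*$.

Fix such a point. Write $k=|S|$, $v_e^*=b_e-\mu^*$ and $\gamma^*=\lambda^*/L$. On $(\mathbb R^d)^S$, define
$$Q(h)=\sum_{e\in S}h_e^\top Q_eh_e,\qquad Q_e=\nabla^2\psi(f_e^*),$$
$$\mathcal T_0=\Big\{h:\sum_{e\in S}h_e=0,\ \sum_{e\in S}\langle v_e^*,h_e\rangle=0\Big\}.$$

**Lemma 3.** *The form $Q$ is nondegenerate on $\mathcal T_0$. It is positive definite there if and only if $(S,\mu^*)$ is stable.*

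*Proof.* We have
$$Q_e=\sigma_e^{2-2L}\big(I-(2-\tfrac2L)u_eu_e^\top\big),\qquad Q_e^{-1}=\sigma_e^{2L-2}\big(I-(\alpha+2)u_eu_e^\top\big).$$
So $Q$ is nondegenerate on $(\mathbb R^d)^S$, with negative index $k$. By (4), $\sigma_e^{2L-2}=(\lambda^*/|v_e^*|)^{\alpha+2}$. Comparing with (8) gives
$$\sum_{e\in S}Q_e^{-1}=-\frac{(\lambda^*)^{\alpha+2}}\alpha\nabla^2U_S(\mu^*).\tag{10}$$

Let $n_+$ be the number of positive eigenvalues of $\nabla^2U_S(\mu^*)$, and let $\mathcal T_1=\{h:\sum_eh_e=0\}$. The $Q$-orthogonal complement of $\mathcal T_1$ is $\{(Q_e^{-1}x)_e:x\in\mathbb R^d\}$. On this complement $Q$ has matrix (10), so it is nondegenerate with negative index $n_+$. Hence $Q$ is nondegenerate on $\mathcal T_1$, with negative index $k-n_+$.

The vector $f^*$ lies in $\mathcal T_1$, and $Q_ef_e^*=(\frac2L-1)v_e^*/\lambda^*$. Thus $Q(f^*)<0$, and the $Q$-orthogonal complement of $f^*$ in $\mathcal T_1$ is $\mathcal T_0$. So $Q$ is nondegenerate on $\mathcal T_0$, with negative index $k-1-n_+$.

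The space $V=\operatorname{span}\{u_e:e\in S\}$ is the direction space of the affine hull of $(b_e)_{e\in S}$, so $\dim V\le k-1$. The matrix (8) preserves $V$ and is negative definite on $V^\perp$. Therefore $n_+=k-1$ exactly when $\dim V=k-1$ and (8) is positive definite on $V$. This is the definition of stability. ∎

**Proof of (c).** When $\dim V=k-1$, the trace of (8) on $V$ is
$$\alpha(\alpha+3-k)\sum_{e\in S}|v_e^*|^{-\alpha-2}.$$
As in Earnshaw's theorem, a nondegenerate minimum requires this trace to be positive. So $k<3+\alpha$. At the center of a regular simplex, the gradient vanishes and (8) is a multiple of the identity on $V$. There a positive trace is also sufficient. ∎

**Proof of (b).** Let $(S,\mu^*)$ be stable. The strictly convex function $A(w)-\langle\mu^*,w\rangle$ has a minimizer, so it is at least $\nu|w|-C$ for some $\nu>0$. Hence
$$\gamma\le\Gamma(f)+Cr^{-L},\qquad \Gamma(f)=\sum_e\langle v_e^*,f_e\rangle-\nu\Big|\sum_ef_e\Big|.\tag{11}$$
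Note that $\Gamma(f^*)=\gamma^*$.

*A strict local maximum.* We claim that $\Gamma(f)<\gamma^*$ for all $f\ne f^*$ near $f^*$ with $\Psi(f)\le\frac12$. Write $f=f^*+h$, let $h_S$ be the restriction of $h$ to $S$, and put
$$\ell=\sum_e\langle v_e^*,h_e\rangle,\qquad \chi=\sum_{e\notin S}|h_e|.$$
Suppose $\Gamma(f)\ge\gamma^*$. Then $\ell\ge\nu|\sum_eh_e|\ge0$, so $h_S$ is within $C(\ell+\chi)$ of $\mathcal T_0$. Lemma 3 gives $Q(h_S)\ge c|h_S|^2-C(\ell+\chi)^2$. Expanding $\psi$ to second order on $S$, and using subadditivity of the power $2/L$ off $S$, we obtain
$$\Psi(f)-\tfrac12\ge\frac\ell{\lambda^*}-C\chi+c|h_S|^2-C(\ell+\chi)^2+\frac L2\chi^{2/L}.$$
Since $2/L<1$, the right side is positive for small $h\ne0$. This proves the claim.

Choose $\delta<|f^*|/2$ so that the claim holds for $0<|f-f^*|\le\delta$ and no stationary pair has its $f$ in that range. By (9) and compactness, there is $\delta_1\in(0,\gamma^*/2)$ such that $\Gamma(f)\le\gamma^*-\delta_1$ for every unit $\xi$ with $|f-f^*|=\delta$.

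*Trapping.* For large $r_0$, consider the initializations with
$$r>r_0,\qquad|\bar w|<1,\qquad|f-f^*|<\delta,\qquad\gamma>\gamma^*-\delta_1/3.$$
They form an open set that contains all large multiples of $\xi^*$. Follow such a trajectory as long as $|f-f^*|\le\delta$ and $\gamma\ge\gamma^*-2\delta_1/3$.

During this time, (3) gives $K\succeq cI$. So Step 1 of Lemma 2 bounds $H$ independently of $r_0$. By (7), $\lambda\ge c$ whenever $r\ge r_0$, so $r$ increases. Also $\gamma'\ge-C\lambda r^{-L}=(C/L)(r^{-L})'$, and hence
$$\gamma\ge\gamma(0)-Cr_0^{-L}>\gamma^*-\delta_1/2.$$
By (11), this rules out $|f-f^*|=\delta$ when $r_0$ is large. Both conditions therefore hold throughout $[0,T)$. Since $\lambda\ge c$, the trajectory does not converge to a rest point. By Lemma 2 and the choice of $\delta$, we have $f\to f^*$. So the trajectory reaches $(S,\mu^*)$. ∎

**Proof of (a).** Let $(\xi^*,\mu^*)$ be stationary, and suppose $(S,\mu^*)$ is not stable.

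*An unstable direction.* At $\xi^*$, the derivative of $q$ is surjective by (3), and it annihilates $\xi^*$. So $\mathcal M=\{\xi:|\xi|=1,\ q=0\}$ is a manifold near $\xi^*$. Put $\beta(\xi)=\sum_e\langle b_e,f_e\rangle$. For $\xi\in\mathcal M$ and $\mu=\hat\mu(\xi)$, the vector $G$ is the orthogonal projection of $\nabla\beta$ onto $\ker Dq$. Hence $G-\lambda\xi$ is the gradient of $\beta|_{\mathcal M}$. It vanishes at $\xi^*$, since $\mu^*=\hat\mu(\xi^*)$ by the computation in Step 3.

By Lemma 3, some $h\in\mathcal T_0$ has $Q(h)<0$. Varying only $\sigma_e$ and $u_e$ gives a smooth curve of balanced weights $\theta(x)$ through $\xi^*$ with products $f^*+xh$. Its normalization lies in $\mathcal M$, and there
$$\beta=\gamma^*|\theta(x)|^{-L},\qquad |\theta(x)|^2=1+x^2Q(h)+o(x^2).$$
So the Hessian of $\beta|_{\mathcal M}$ at $\xi^*$ has a positive eigenvalue.

*Local coordinates.* Take coordinates $(\eta,q)$ on the sphere centered at $\xi^*$, with $\eta|_{\mathcal M}$ orthonormal at $\xi^*$. Put
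$$s=\log r,\qquad\varepsilon=r^{-L},\qquad\zeta=\mu-\hat\mu(\eta,0).$$
Since $q=m\varepsilon(\nabla A)^{-1}(\mu)$, the triple $(s,\eta,\zeta)$ gives smooth coordinates on a region
$$\mathcal N=\{\varepsilon\le\delta_0,\ |\eta|\le\delta_0,\ |\zeta|\le\delta_0\}$$
of weight space. Moreover, $\xi$ and $\mu$ are smooth functions of $(\eta,\zeta,\varepsilon)$ up to $\varepsilon=0$. For small $\delta_0$ we have $\lambda\ge c$ on $\mathcal N$. So $s$ can serve as time, and $s\to\infty$ on any orbit that stays in $\mathcal N$.

Equations (2) and (6) become
$$\frac{d\eta}{ds}=M\eta+M_1\zeta+N_1,\qquad \varepsilon\frac{d\zeta}{ds}=-M_2\zeta+N_2.$$
Here $M$ is the Hessian of $\beta|_{\mathcal M}$ divided by $\lambda^*$, $M_1$ is a constant matrix, and $M_2=(\nabla^2A)K/(m\lambda^*)$, all evaluated at the stationary pair. The remainders $N_i(\eta,\zeta,\varepsilon)$ are smooth, and their derivatives in $(\eta,\zeta)$ vanish at the origin.

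Measure $\zeta$ in the inner product given by $(\nabla^2A)^{-1}$ at the stationary pair. Then $\langle\zeta,M_2\zeta\rangle\ge c_0\|\zeta\|^2$ for some $c_0>0$. Let $a$ be the least positive eigenvalue of $M$, and choose $\omega\in(0,1]$ with $\|M_1\|\omega\le a/6$. Shrink $\delta_0$ until the $N_i$ have a Lipschitz constant $\delta$ in $(\eta,\zeta)$ with $3\delta<\min(a/6,c_0\omega)$.

*An invariant cone.* Split $\eta=(\eta_+,\eta_-)$ along the positive and nonpositive eigenspaces of $M$. Take two orbits that stay in $\mathcal N$. Let $p_+,p_-,p_0$ be the norms of their differences in $\eta_+,\eta_-,\zeta$ at equal $s$. In the cone $\{p_+>0,\ p_-\le p_+,\ p_0\le\omega p_+\}$, the equations give:

- $dp_+/ds\ge\frac{2a}3p_+$;
- $dp_-/ds\le\frac a3p_+$ when $p_-=p_+$;
- $\varepsilon\,dp_0/ds\le(3\delta-c_0\omega)p_+<0$ when $p_0=\omega p_+$.

A difference that starts in the cone therefore stays in it and grows exponentially. This is impossible in $\mathcal N$.

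Let $\Omega$ be the closed set of points whose forward orbits stay in $\mathcal N$. We have shown that $\Omega$ contains at most one point with given $(s,\eta_-,\zeta)$. By Fubini's theorem, $\Omega$ is null.

*Covering.* We finish with the usual covering argument [19]. Countably many of the sets $\{\xi\in\mathcal M:|\eta|<\delta_0\}$ cover all stationary directions whose pairs are not stable. A trajectory with such a limit has $\zeta\to0$ in one of these charts. It therefore lies in the corresponding $\Omega$ at some rational time. The flow maps of (1) are diffeomorphisms between open sets, so these initializations lie in a countable union of null sets. ∎

### 7.5 Proof of Theorem 4

In case (a), put $\rho_0=\max_e|g_e|$. We may assume $\rho_0>0$, and then Lemma 1 gives $r\to\infty$. In case (b), put $\rho_0=0$. In both cases $\lambda$ and $\xi'$ are bounded, $\tau\to\infty$, and
$$\liminf_{\tau\to\infty}\frac1\tau\int_0^\tau\lambda\ge\rho_0.$$
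The bounded function $-\sum_e\langle g_e,f_e\rangle$ has derivative $\langle G+o(1),\xi'\rangle=|\xi'|^2+o(1)$. Hence $\tau^{-1}\int_0^\tau|\xi'|^2\to0$.

For each $n$, there is therefore a time $\tau_n>n$ at which $\lambda-n|\xi'|^2\ge\rho_0-1/n$. Along a subsequence, $\xi'\to0$, $\lambda\to\lambda^*\ge\rho_0$, and $\xi$ tends to a balanced unit vector. This vector satisfies (4) with $v_e=-g_e$. It has $q=0$ because $\bar w$ is bounded, so $|S|\ge2$.

For $L=2$, (4) gives $|g_e|=\lambda^*=\rho_0$ on $S$, and $q=0$ gives $\sum_{e\in S}\sigma_e^2g_e=0$. For $L\ge3$, if $\lambda^*=0$ then (4) gives $g_e=0$ on $S$. If $\lambda^*>0$, then (5) and $q=0$ give the stated identity. ∎
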